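# Global bounds for supervised position-funnel control of a flexible transmission with endpoint damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a motor that drives a gravitationally loaded inertia through a uniform torsional shaft, with viscous damping at the two ends only. Hastir and Reis showed that a funnel controller with a supervised gain keeps the motor-angle error inside a prescribed funnel. Their bounds on the torque, the gain and the state hold on finite time intervals. We prove that the same controller raises its gain only finitely often and keeps the energy, the motor torque and the load angle bounded for all time. This holds for all positive plant parameters and all finite-energy initial states inside the two funnels of the controller. We assume that, for some $\sigma>0$, the reference and the uniformly positive funnel function are bounded in $C^{2,\sigma}$ and the feedforward input is bounded in $C^{1,\sigma}$. For $\sigma>1/2$ and regular initial states, the torque in the shaft is also bounded pointwise. The energy bound can fail for $\sigma=0$, and it can fail if the load is undamped.

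## I. INTRODUCTION

The system treated in this paper is an elastic shaft with a motor inertia at one end and a pendulum-like load at the other. A torque acts on the motor, whose angle and angular velocity are measured. The motor angle has to follow a reference within a prescribed time-varying tolerance, called the funnel.

A small motor-angle error does not by itself make the transmission safe. The end inertias reflect short torsional waves almost without loss, so energy can accumulate in the shaft while the motor hardly moves. There are modes of arbitrarily high frequency $\omega$ with decay rate $O(\omega^{-2})$, and no constant velocity gain makes the linear dynamics exponentially stable (see Section IV). Boundedness of the twist, the load angle and the control effort is therefore a separate question.

Funnel control goes back to [1]. Infinite-dimensional internal dynamics that are bounded-input, bounded-output stable are covered by [2], passive systems by [3], and velocity tracking for drill strings by [4]. The supervised position controller used here is due to Hastir and Reis [5]. For linear plants with an additional strict dissipativity property, verified there for a beam with distributed damping, they obtain finitely many gain increases and global bounds. The closest work is [6], where the controller is applied to the present plant. For $\mathrm W^{3,\infty}$ references and regular initial states, [6, Prop. 1] gives a unique global trajectory, a uniform position-funnel margin and a bounded motor velocity. It bounds the state and the input only locally in time, allows the gain to grow linearly, and does not constrain the load.

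We show that all these quantities are globally bounded, with the controller unchanged and under weaker hypotheses than in [6]. No smallness condition is placed on gravity, the reference or the initial energy. The proof compares the closed loop with auxiliary trajectories that start from rest at dyadically spaced times. It uses the classical passage from weak observability to polynomial decay [7], [8]; see [9] for nonlinear damping. The principle that time regularity of a forcing compensates for slow decay appears, for periodic forcing, in [10], [11]. In our setting the forcing and the gain are generated by the trajectory itself, and the feedback is singular.

Section II contains the model and three lemmas on its linear part. Section III states and proves the main result. Section IV shows that two of its hypotheses cannot be dropped.

## II. MODEL DESCRIPTION

We use the model of [6]. The shaft angle $q(t,x)$, $x\in[0,L]$, the motor angle $y=q(\cdot,0)$ and the load angle $\theta=q(\cdot,L)$ obey

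$$
\begin{aligned}
\rho q_{tt}&=kq_{xx},\\
J_m\ddot y&=u+kq_x(\cdot,0)-d_m\dot y,\\
J_l\ddot\theta&=-kq_x(\cdot,L)-d_l\dot\theta-\kappa\sin\theta,
\end{aligned}\tag{1}
$$

where $L,\rho,k,J_m,J_l,d_m,d_l,\kappa>0$. We write $v_m=\dot y$, $v_l=\dot\theta$, and

$$c=\sqrt{k/\rho},\qquad \tau=L/c,\qquad Z=\sqrt{k\rho}.$$

The state $\xi=(z_1,z_2,p_m,p_l)=(q_x,\rho q_t,J_mv_m,J_lv_l)$ belongs to $\mathcal X=\mathrm L^2(0,L;\mathbb R^2)\times\mathbb R^2$, with

$$\|\xi\|^2=\int_0^L(kz_1^2+\rho^{-1}z_2^2)\,dx+J_mv_m^2+J_lv_l^2 .$$

Let $\operatorname{dom}A$ consist of the states with $z_1,z_2\in \mathrm H^1(0,L)$, $z_2(0)=\rho v_m$ and $z_2(L)=\rho v_l$. Put

$$A\xi=\big(\rho^{-1}z_2',\ kz_1',\ kz_1(0)-d_mv_m,\ -kz_1(L)-d_lv_l\big),$$

$B=(0,0,1,0)$ and $B_l=(0,0,0,1)$. Then (1) reads

$$\dot\xi=A\xi+Bu-B_l\kappa\sin\theta,\qquad \dot y=v_m,\qquad \theta=y+\int_0^Lz_1\,dx .\tag{2}$$

By [6, Sec. II], $A$ generates a contraction semigroup, and (2) has a unique global mild solution for each initial value in $\mathcal X\times\mathbb R$ and each $u\in\mathrm L^1_{\rm loc}$.

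A *linear trajectory* with torques $u,g\in \mathrm L^2_{\rm loc}$ is a mild solution of

$$\dot\psi=A\psi+Bu+B_lg .$$

In this section, $v_m$ and $v_l$ denote the endpoint velocities of $\psi$. Differences, time shifts and moving averages of linear trajectories are linear trajectories. If $\psi$ starts in $\operatorname{dom}A$ and $u,g\in\mathrm H^1_{\rm loc}$, then $\psi$ is *classical*, that is, continuously differentiable in $\mathcal X$ and continuous in $\operatorname{dom}A$. In that case $\dot\psi$ is a linear trajectory with torques $\dot u,\dot g$ [12, Ch. 4].

We denote the state of rigid rotation at unit speed by $\mathbf 1=(0,\rho,J_m,J_l)$. We write $\Delta_hf(t)=f(t)-f(t-h)$, always with $0<h\le1$.

**Lemma 1.** *Every linear trajectory has the following properties.*

*(a) Almost everywhere,*

$$\tfrac12\tfrac{d}{dt}\|\psi\|^2=uv_m+gv_l-d_mv_m^2-d_lv_l^2,\qquad \tfrac d{dt}\langle\psi,\mathbf 1\rangle=u+g-d_mv_m-d_lv_l.\tag{3}$$

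*(b) There are incoming waves $f_m,f_l\in\mathrm L^2_{\rm loc}$ such that*

$$J_m\dot v_m=u-(Z+d_m)v_m+f_m,\qquad J_l\dot v_l=g-(Z+d_l)v_l+f_l .\tag{4}$$

*With $R_\pm=kz_1\pm cz_2$, they satisfy, for every $t$ and almost every $s\in(0,\tau)$,*

$$f_m(t+s)=R_+(t,cs),\qquad f_l(t+s)=-R_-(t,L-cs).\tag{5}$$

*In particular, $\|(f_m,f_l)\|^2_{\mathrm L^2(t,t+\tau)}\le2Z\|\psi(t)\|^2$.*

*(c) If $\psi$ is defined and $g=0$ on $I=[t-\tau-1,t+\tau+1]$, then*

$$\Big\|\frac1{2h}\int_{-h}^h\psi(t+s)\,ds\Big\|\le \frac Ch\|(v_m,v_l)\|_{\mathrm L^2(I)},$$

*where $C$ depends only on the plant.*

*Proof.* By approximation of the initial value and the torques, it suffices to treat classical trajectories. Part (a) follows by integration by parts. The functions $R_\pm$ satisfy $\partial_tR_\pm=\pm c\,\partial_xR_\pm$ and $R_+^2+R_-^2=2k(kz_1^2+\rho^{-1}z_2^2)$. This gives (b) with $f_m=R_+(\cdot,0)$ and $f_l=-R_-(\cdot,L)$.

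For (c), let a bar denote the moving average. The load equation and the transport equations give

$$\bar R_\pm(t,x)=\big(-J_l\dot{\bar v}_l-(d_l\mp Z)\bar v_l\big)\big(t\mp(L-x)/c\big).$$

Since $\dot{\bar v}_l=(v_l(\cdot+h)-v_l(\cdot-h))/(2h)$, this bounds the distributed components of $\bar\psi(t)$. The Cauchy–Schwarz inequality bounds $\bar v_m(t)$ and $\bar v_l(t)$. ∎

The next lemma gives two energy estimates whose constants do not depend on the size of the motor gain. The first subtracts a rigid rotation, as in the state transformation of [5], [6].

**Lemma 2.** *Let $C_0,\beta>0$, and let $\psi$ be a linear trajectory on $[s,t]$ with $u=r-aw$, where $w=v_m-W$ and $a,r,W$ are functions of time. Below, $C$ depends only on the plant, $C_0$ and $\beta$.*

*(a) If $a\ge0$ and $|r|,|g|,|W|,|\dot W|\le C_0$, then, with $M=1+\max_{[s,t]}\|\psi\|$,*

$$\|\psi(t)\|\le\|\psi(s)\|+C(1+t-s),\qquad \int_s^t(aw^2+v_l^2)\le C\big(M^2+(t-s)M\big).$$

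*(b) If $\psi(s)=0$ and $\beta\le K_*\le a\le C_0K_*$ for a constant $K_*$, then*

$$\max_{[s,t]}\|\psi\|^2+K_*\int_s^tw^2\le C\int_s^t(r^2+K_*W^2+g^2).$$

*Proof.* For (a), put $E=\|\psi-W\mathbf 1\|^2$. By (3) and Young's inequality,

$$
\begin{aligned}
\tfrac12\dot E&=(u-d_mv_m)w+(g-d_lv_l)(v_l-W)-\dot W\langle\psi-W\mathbf 1,\mathbf 1\rangle\\
&\le-aw^2-\tfrac12d_lv_l^2+C\sqrt{1+E}.
\end{aligned}
$$

Thus $\frac d{dt}\sqrt{1+E}\le C$, and both claims follow by integration. For (b), insert

$$uv_m=(r-aw)(w+W)\le-\tfrac12aw^2+C(aW^2+r^2/a)$$

and $gv_l-d_lv_l^2\le g^2/(4d_l)$ into (3). ∎

The third lemma is a finite-difference form of the decay argument in [7], [8].

**Lemma 3.** *Let $p\in[1,2]$, and let $\psi$ be a linear trajectory on $[s,s+\ell]$ with $g=0$ and $uv_m\le0$. Suppose that $\|\psi(s)\|\le M$ and that $\|\Delta_h^2\psi\|\le Mh^p$ on $[s+2h,s+\ell]$ for all $h\in(0,1]$. Then*

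$$\|\psi(s+\ell)\|\le CM\ell^{-p/2},$$

*where $C$ depends only on the plant and $p$.*

*Proof.* We may take $M=1$. By (3), $\|\psi\|$ is nonincreasing. Let $E_n=\|\psi(s+n(2\tau+2))\|^2\le1$, and let $t$ be the midpoint between the times defining $E_n$ and $E_{n+1}$. We have

$$\psi(t)=\frac1{2h}\int_{-h}^h\psi(t+r)\,dr-\frac1{2h}\int_0^h\Delta_r^2\psi(t+r)\,dr .$$

Hence Lemma 1(c) and (3) give

$$E_{n+1}^{1/2}\le Ch^{-1}(E_n-E_{n+1})^{1/2}+\tfrac12h^p .$$

If $E_{n+1}=0$, we are done. Otherwise choose $h^p=E_{n+1}^{1/2}$. This yields $E_n\ge E_{n+1}(1+c_1z)$ with $z=E_{n+1}^{1/p}\in(0,1]$ and a constant $c_1>0$. By concavity of the numerator below,

$$E_{n+1}^{-1/p}-E_n^{-1/p}\ge \frac{1-(1+c_1z)^{-1/p}}{z}\ge1-(1+c_1)^{-1/p}.$$

Therefore $E_n\le C(1+n)^{-p}$. ∎

## III. SAFETY-CONSTRAINED TRACKING WITH GLOBAL BOUNDS

We recall the controller of [5], [6]. Fix $\alpha,\beta,\delta,\tau_f,\Delta k,\nu>0$, $r_a\in(0,1)$ and $k_{a,0}\ge0$. Given a reference $y_{\rm ref}$, a funnel function $\varphi$ and a feedforward input $u_{\rm ext}$, set $e=y-y_{\rm ref}$, $\chi=\varphi e$ and

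$$
\begin{aligned}
e_r&=\dot e+\Big(\frac{\alpha}{1-\chi^2}+\frac{\dot\varphi}{\varphi}+\delta\Big)e,\qquad \eta=\tau_f\varphi e_r,\\
u&=u_{\rm ext}-k_ae_r-\frac{\beta e_r}{1-\eta^2}.
\end{aligned}\tag{6}
$$

The gain starts at $k_a(0)=k_{a,0}$ and is held constant until the first time at which $|\eta|\ge r_a$. This *activation* starts an *increase phase* of length $\Delta k/\nu$, during which $\dot k_a=\nu$. The same rule applies again from the end of the phase.

A closed-loop trajectory is a mild solution of (2) that satisfies $|\chi|<1$, $|\eta|<1$, (6) and this switching rule. Along it $\eta$ is continuous, so the rule can be stated without essential suprema.

Let $C_b^{n,\sigma}$ denote the functions on $\mathbb R_{\ge0}$ that are bounded together with their derivatives up to order $n$, and whose $n$th derivative is uniformly $\sigma$-Hölder. Since $C_b^{n,1}=\mathrm W^{n+1,\infty}$, the hypotheses of [6, Prop. 1] are the special case $\sigma=1$, $\xi_0\in\operatorname{dom}A$, $|\eta(0)|<r_a$ of the following theorem.

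**Theorem 1.** *Let $\sigma\in(0,1]$, $y_{\rm ref},\varphi\in C_b^{2,\sigma}$, $u_{\rm ext}\in C_b^{1,\sigma}$ and $\inf\varphi>0$. Let $(\xi_0,y_0)\in\mathcal X\times\mathbb R$ be such that $|\chi(0)|,|\eta(0)|\le\vartheta<1$. Then the closed loop has a unique global trajectory.*

*There are constants $C,\varepsilon>0$, depending only on the plant and controller parameters, $\sigma$, $\vartheta$, $\inf\varphi$ and the norms of $y_{\rm ref},\varphi,u_{\rm ext}$, such that the following hold for all $t\ge0$, with $E_0=1+\|\xi_0\|^2$.*

*(i) The state satisfies $\|\xi(t)\|\le2\|\xi_0\|+C$.*

*(ii) The motor angle and the load angle satisfy*

$$\varphi(t)|e(t)|\le1-\varepsilon,\qquad|\theta(t)-y_{\rm ref}(t)|<\frac1{\varphi(t)}+\sqrt{\frac Lk}\,\big(2\|\xi_0\|+C\big).$$

*(iii) There are at most $CE_0$ activations, and $k_a(t)\le CE_0$. In particular, from some time on, $k_a$ is constant and $|\eta|<r_a$.*

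*(iv) The recursive error and the input satisfy $|\eta(t)|\le1-\exp(-CE_0)$ and $|u(t)|\le\exp(CE_0)$.*

*If $\xi_0\in\operatorname{dom}A$, the trajectory is classical. If in addition $\sigma>1/2$, then the shaft torque $kq_x$ and the velocity $q_t$ are bounded on $\mathbb R_{\ge0}\times[0,L]$, and $\ddot y,\ddot\theta$ are bounded on $\mathbb R_{\geq0}$.*

Part (ii) enforces every load-angle constraint whose admissible interval contains the stated tube. Unlike the width of the motor funnel, the radius of this tube cannot be freely prescribed.

*Proof.* In Steps 1–7, $C$ denotes constants with the dependence stated in the theorem. Put

$$\gamma(s)=\frac s{1-s^2},\qquad b=\tau_f\varphi,\qquad K=k_a+\beta,\qquad g=-\kappa\sin\theta .$$

**Step 1: Existence and uniqueness.** As in [5], [6], the definitions in (6) give

$$\dot\chi=\tau_f^{-1}\eta-\alpha\gamma(\chi)-\delta\chi .$$

As long as $|\eta|<1$, it follows that

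$$|\chi|\le\max\{\vartheta,\gamma^{-1}(1/(\alpha\tau_f))\}=:1-\varepsilon$$

and $|\dot\chi|\le C$. Write $e_r=v_m-V$, where

$$V=\dot y_{\rm ref}-\varphi^{-1}\big(\alpha\gamma(\chi)+(\dot\varphi/\varphi+\delta)\chi\big).$$

Then

$$|V|+|v_m|\le C,\qquad \dot V=V_1+V_2\eta,\tag{7}$$

where $V_1,V_2$ are functions of time whose supremum norms and $\sigma$-Hölder constants are at most $C$. From (4) we obtain

$$J_m\dot\eta=-k_a\eta-\beta\gamma(\eta)+R,\qquad |R|\le C(1+|f_m|).\tag{8}$$

The function $H=-\frac12\log(1-\eta^2)$ therefore satisfies

$$J_m\dot H\le-\tfrac\beta2\gamma(\eta)^2+\tfrac1{2\beta}R^2,\qquad 2H\le\gamma(\eta)^2 .\tag{9}$$

On $[0,\tau]$, the wave $f_m\in\mathrm L^2$ is determined by $\xi_0$ through (5). In each supervisor mode, $\dot y=v_m$, the first equation of (4), and (6) form a Carathéodory differential equation for $(y,v_m)$. Its right-hand side is locally Lipschitz in $(y,v_m)$ on the set $|\chi|,|\eta|<1$. The bound on $\chi$ and (9) keep the solution in a compact subset of this set. Switching times cannot accumulate, since increase phases have a fixed length. Thus there is a unique solution on $[0,\tau]$, and it defines an input $u\in\mathrm H^1(0,\tau)$.

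The motor velocity of the mild solution of (2) with this input solves the same linear equation (4), so it equals $v_m$. Conversely, every closed-loop trajectory solves the differential equation above. Repeating the argument on successive intervals of length $\tau$ proves global existence and uniqueness. Since $u,g\in \mathrm H^1_{\rm loc}$, the trajectory is classical if $\xi_0\in\operatorname{dom}A$.

**Step 2: Bounds in terms of the maximal energy.** Fix $T>0$ and set

$$\Lambda=2+\max_{[0,T]}\|\xi\|^2 .$$

No constant below depends on $T$. The letter $I$ denotes any interval of length at most one within the time range under consideration. We claim that, on $[0,T]$,

$$H+K\le C\Lambda,\qquad \|\gamma(\eta)\|_{\mathrm L^2(I)}+\|\dot v_l\|_{\mathrm L^2(I)}\le C\Lambda^{1/2},\qquad\|\dot\eta\|_{\mathrm L^2(I)}\le C\Lambda .\tag{10}$$

Lemma 1(b) gives the bound on $\dot v_l$ and $\|R\|^2_{\mathrm L^2(I)}\le C\Lambda$. By (9), $J_m\dot H\le-\beta H+R^2/(2\beta)$, so $H\le C\Lambda$. Integrating (9) over $I$ then bounds $\gamma(\eta)$.

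Let $t\in[1,T]$ be an activation time and put $K_1=K(t-1)$. On $[t-1,t]$, (8) implies $J_m\frac d{dt}\eta^2\le-K_1\eta^2+R^2/K_1$. Hence

$$r_a^2\le\eta(t)^2\le \exp(-K_1/J_m)+C\Lambda/K_1\le C\Lambda/K_1 .$$

Since $0\le\dot K\le\nu$, we get $K\le C\Lambda$ at every activation time, including those before time $1$. Each activation adds $\Delta k$, so $K\le C\Lambda$ on $[0,T]$. The bound on $\dot\eta$ now follows from (8), and (10) is proved.

Lemma 2(a), with $a=k_a+\beta/(1-\eta^2)\ge K$ and $W=V$, also gives

$$\int_s^t(K\eta^2+v_l^2)\le C\Lambda^{3/4}(t-s)\qquad\text{if } [s,t]\subset[0,T],\ t-s\ge\Lambda^{1/4}.\tag{11}$$

The aim of Steps 3–7 is to bound $\|\xi\|-\|\xi_0\|$ by a power of $\Lambda$ with exponent less than $1/2$.

**Step 3: Auxiliary trajectories.** Fix an interval $[t_0,t_1]\subset[0,T]$ on which $K_*\le K\le2K_*$, where $K_*=K(t_0)$. Let $\gamma_*$ be the $C^1$ function that equals $\gamma$ on $[-r_a,r_a]$ and is affine on each complementary half-line. (A truncated barrier is also used in [5], for the existence proof.) Define

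$$N(b,w)=\frac{\beta}{b}\big(\gamma_*(bw)-bw\big),\qquad\Gamma(t,w)=K(t)w+N(b(t),w).$$

The function $\gamma_*''$ is bounded with compact support, and $z\gamma_*'(z)-\gamma_*(z)$ is bounded. Hence $\nabla N$ is bounded and Lipschitz on $[\inf b,\sup b]\times\mathbb R$. Since $\gamma_*'\geq1$, we have

$$\Gamma(t,0)=0,\qquad K_*\le\partial_w\Gamma\le CK_*,\qquad|\partial_t\Gamma|\le C(1+|w|).\tag{12}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. For $s\in[t_0,t_1]$, let $U^s,V^s,g^s$ be the products of $\zeta(\cdot-s)$ with $u_{\rm ext},V,g$. Here $K$, $V$ and $g$ come from the closed-loop trajectory and are treated as given functions of time.

Let $\xi^s$ be the linear trajectory on $(-\infty,t_1]$ that vanishes up to time $s+2$, has load torque $g^s$, and has motor torque

$$u^s=U^s-\Gamma(\cdot,w^s),\qquad w^s=v_m^s-V^s .$$

All these signals are zero up to time $s+2$. The trajectory exists and is unique because the feedback is globally Lipschitz on $\mathcal X$. By Lemma 2(a),

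$$\|\xi^s(t)\|\le C(1+t-s),\qquad s\le t\le t_1.\tag{13}$$

Put $X=1+\max_{[s,t]}\|\xi^s\|$. By (4) and (12), $J_m\dot w^s=-aw^s+r_0$ on $[s,t]$, where $K_*\le a\le CK_*$ and $\|r_0\|_{\mathrm L^2(I)}\le CX$. Thus $|w^s|$ is dominated by the convolution of $|r_0|$ with $J_m^{-1}\exp(-K_*\,\cdot/J_m)$ on $\mathbb R_{\ge 0}$. Minkowski's inequality gives, on $[s,t]$,

$$|w^s|+K_*\|w^s\|_{\mathrm L^2(I)}+\|\dot w^s\|_{\mathrm L^2(I)}\le CX .\tag{14}$$

**Step 4: First differences and a logarithmic bound.** Suppose first that $\ell=t-s\ge\Lambda^{1/4}$. Write $w=w^s$, let $\|\cdot\|_2$ be the norm of $\mathrm L^2(s+2,t)$, and take maxima over $[s,t]$. Lemma 2(b) gives

$$\max\|\xi^s\|^2\le C\Lambda\ell,\qquad\|w\|_2^2\le C\ell .\tag{15}$$

By (12), $\Delta_hu^s=r-a\Delta_hw$, with $K_*\le a\le CK_*$ and $|r|\le Ch(1+|w(\cdot-h)|)$. Moreover $|\Delta_hV^s|\le Ch$, and (11) implies

$$\|\Delta_hg^s\|_2^2\le h^2\|\dot g^s\|_2^2\le C\Lambda^{3/4}\ell h^2 .$$

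We apply Lemma 2(b) to $\Delta_h\xi^s$. Its right-hand side is at most $C(K_*+\Lambda^{3/4})\ell h^2$, so

$$\max\|\Delta_h\xi^s\|^2\le C\Lambda\ell h^2,\qquad\|\Delta_hw\|_2^2\le C\Lambda^{3/4}\ell h^2 .\tag{16}$$

Now let $t_0\le s\le t\le t_1$ be arbitrary. Put $\ell_j=2^{-j}(t-s)$ and $s_j=t-\ell_j$, and let $n\ge0$ be the first index with $\ell_n\le20\Lambda^{1/4}$. Then

$$\xi^s=\xi^{s_n}+\sum_{j<n}\psi_j,\qquad\psi_j=\xi^{s_j}-\xi^{s_{j+1}} .\tag{17}$$

For $j<n$ we have $\ell_{j+1}>10\Lambda^{1/4}$. From time $s_{j+1}+3$ on, both cutoffs in $\psi_j$ equal $1$. Its load torque is then zero, and the product of its motor torque and motor velocity is nonpositive, because $\Gamma$ is increasing in $w$. So Lemma 3 can be used for $\psi_j$ on $[s_{j+1}+3,t']$ for every $t'\in[t-2,t]$. These intervals have length at least $\ell_j/4$.

By (15) and (16), we may take $p=1$ and $M=C(\Lambda\ell_j)^{1/2}$. This gives $\|\psi_j(t)\|\le C\Lambda^{1/2}$. Summing, and using (13) for $\xi^{s_n}$, we obtain

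$$\|\xi^s(t)\|\le C\Lambda^{1/2}\log(2+t-s).\tag{18}$$

**Step 5: Second differences.** Again let $\ell=t-s\ge\Lambda^{1/4}$, and put

$$D=h+|\Delta_hw|+|\Delta_hw(\cdot-h)| .$$

Apply the discrete product rule to $Kw$, and expand $N$ to first order at the middle point $(b(\cdot-h),w(\cdot-h))$. Since $\nabla N$ is bounded and Lipschitz, we obtain $\Delta_h^2u^s=r-a\Delta_h^2w$, where $a=\partial_w\Gamma(\cdot-h,w(\cdot-h))$ and

$$|r|\le C\big(h^{1+\sigma}+|w(\cdot-h)\,\Delta_h^2K|+\min\{D,D^2\}\big).\tag{19}$$

The first term accounts for $\Delta_h^2U^s$ and $\Delta_h^2b$. The last one accounts for the Taylor remainder and for the products of first differences of $K$ and $w$. Lemma 2(b) yields

$$\max\|\Delta_h^2\xi^s\|^2\le C\big(\|r\|_2^2+K_*\|\Delta_h^2V^s\|_2^2+\|\Delta_h^2g^s\|_2^2\big).\tag{20}$$

By (7),

$$\|\Delta_h^2V^s\|_2^2\le h^2\|\Delta_h\dot V^s\|_2^2\le Ch^2\big(\ell h^{2\sigma}+\|\Delta_h\eta\|_2^2\big).$$

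The quantity $K_*\|\Delta_h\eta\|_2^2$ is at most $C\Lambda^{3/4}\ell$ by (11), and at most $C\Lambda^3\ell h^2$ by (10). For the load torque we have $\|\dot g^s\|_2^2\le C\Lambda^{3/4}\ell$. Since $\ddot g=\kappa v_l^2\sin\theta-\kappa\dot v_l\cos\theta$, we also have $\|\ddot g^s\|_2^2\le C\Lambda^2\ell$. Consequently,

$$K_*\|\Delta_h^2V^s\|_2^2+\|\Delta_h^2g^s\|_2^2\le C\ell h^2\big(\Lambda h^{2\sigma}+\min\{\Lambda^{3/4},\Lambda^3h^2\}\big).\tag{21}$$

Set $\mu=\min\{\sigma,1/12\}$. The minimum in (21) is at most $\Lambda^{3/4+3\mu}h^{2\mu}\le\Lambda h^{2\mu}$.

It remains to estimate $r$. By (18), $X\le C\Lambda^{1/2}\log(2+\ell)$. By (14) and (16),

$$D\le CXh^{1/2},\qquad\|D\|_2^2\le C\Lambda^{3/4}\ell h^2 .\tag{22}$$

As $\min\{D,D^2\}\le D^{1+2\mu}$, it follows that

$$\|\min\{D,D^2\}\|_2^2\le CX^{4\mu}\Lambda^{3/4}\ell h^{2+2\mu}.$$

The function $\Delta_h^2K$ is bounded by $Ch$ and vanishes except within distance $2h$ of the switching times. There are at most $C\ell$ such times in $[s,t]$. Using either (15) or $|w|\le CX$, we find

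$$\|w(\cdot-h)\Delta_h^2K\|_2^2\le C\ell h^2\min\{1,hX^2\}\le CX^{4\mu}\ell h^{2+2\mu}.$$

Since $X^{4\mu}\Lambda^{3/4}\le C\Lambda\log(2+\ell)$, (20) becomes

$$\max\|\Delta_h^2\xi^s\|^2\le C\Lambda\,\ell\log(2+\ell)\,h^{2+2\mu}.\tag{23}$$

**Step 6: A bound that is uniform in time.** Return to (17). By (15) and (23), Lemma 3 now applies with $p=1+\mu$ and $M^2=C\Lambda\ell_j\log(2+\ell_j)$. Therefore

$$\|\psi_j(t)\|\le C\big(\Lambda\log(2+\ell_j)\big)^{1/2}\ell_j^{-\mu/2}\le C\Lambda^{1/2}\ell_j^{-\mu/4}.$$

The numbers $\ell_j$, $j<n$, form a geometric sequence and exceed $\Lambda^{1/4}$. Together with (13), this gives

$$\|\xi^s(t)\|\le C\Lambda^{1/2-\mu/16},\qquad t_0\le s\le t\le t_1 .\tag{24}$$

**Step 7: Comparison with the closed loop.** The actual input is

$$u=u_{\rm ext}-\Gamma(\cdot,e_r)-m,\qquad m=\frac\beta b\big(\gamma(\eta)-\gamma_*(\eta)\big).$$

We have $me_r\ge0$ and $|m|\le C|\gamma(\eta)|$, and $m$ vanishes outside the increase phases. Let $\psi=\xi-\xi^{t_0}$ and $w=w^{t_0}$. On $[t_0+3,t_1]$, (3) and the monotonicity of $\Gamma$ give

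$$\tfrac12\tfrac d{dt}\|\psi\|^2\le-m(e_r-w)\le|m|\,|w| .$$

At most $K_*/\Delta k+2$ increase phases meet $[t_0,t_1]$. Their parts in $[t_0,t_1]$ are covered by at most $CK_*$ intervals $I$. On each of these, (10), (14) and (24) give

$$\int_I|m|\,|w|\le C\Lambda^{1/2}\cdot K_*^{-1}\Lambda^{1/2-\mu/16}.$$

The factors $K_*$ cancel, so $\int_{t_0}^{t_1}|m||w|\le C\Lambda^{1-\mu/16}$. Using Lemma 2(a) for the first three time units, and (24) once more, we conclude that

$$\|\xi(t)\|\le\|\xi(t_0)\|+C\Lambda^{1/2-\mu/32},\qquad t\in[t_0,t_1].$$

Split $[0,T]$ at the times at which $K$ doubles. By (10), there are at most $C\log\Lambda$ pieces. Hence $M_T=\max_{[0,T]}\|\xi\|$ satisfies

$$M_T\le\|\xi_0\|+C(2+M_T^2)^{1/2-\mu/64}\le\|\xi_0\|+\tfrac12M_T+C .$$

As $T$ is arbitrary, (i) follows. Part (ii) follows from Step 1 and $|\theta-y|\le\sqrt{L/k}\,\|\xi\|$. Finally, $\Lambda\le CE_0$, so the bounds on $K$ and $H$ in (10) give (iii) and (iv).

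**Step 8: Pointwise bounds.** Let $\sigma>1/2$ and $\xi_0\in\operatorname{dom}A$. Constants may now depend on the trajectory. Choose $t_0$ after the last increase phase, and let $t_1=T$ be arbitrarily large. Then $K$ is constant on $[t_0,\infty)$, $\Lambda\le C$, and the trajectories $\xi^s$, $s\ge t_0$, are uniformly bounded. By (19)–(21), for $\ell=t-s\geq\Lambda^{1/4}$,

$$\max\|\Delta_h^2\xi^s\|^2\le C\big(\ell h^{2+2\sigma}+\|D^2\|_2^2\big).\tag{25}$$

Suppose that the right-hand side is at most $C\ell h^{2+2\varsigma}$ for some $\varsigma\in(0,\sigma]$, uniformly in $s$ and $t$. Each $\Delta_h^2\psi_j(t)$ can be estimated either directly, or by Lemma 3 with $p=1+\varsigma$ at the times $t,t-h,t-2h$. So (17) gives

$$\|\Delta_h^2\xi^s(t)\|\le Ch+C\sum_{j<n}\min\{\ell_j^{1/2}h^{1+\varsigma},\ell_j^{-\varsigma/2}\}\le Ch^\varsigma,$$

where the sum is split at $\ell_j=h^{-2}$. By Lemma 1(b), both incoming waves $f$ of $\xi^s$ satisfy

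$$\|f\|_{\mathrm L^2(I)}\le C,\qquad \|\Delta_h^2f\|_{\mathrm L^2(I)}\le Ch^\varsigma .$$

By the embedding $B^\varsigma_{2,\infty}\subset \mathrm H^{\varsigma'}$, they are uniformly bounded in $\mathrm H^{\varsigma'}$ on unit intervals for every $\varsigma'<\varsigma$.

By (22), we may first take $\varsigma=1/2$. Since $\mathrm H^{1/4}\subset\mathrm L^4$ on a unit interval, (4) shows that $\|\dot w^s\|_{\mathrm L^4(I)}\le C$. Thus $\|D^2\|_2^2\le C\ell h^4$, and we may take $\varsigma=\sigma>1/2$. The incoming waves are then bounded in $\mathrm L^\infty$. By (4) and (5), so are $\dot w^s$ and the distributed components of $\xi^s$.

Finally, consider the classical trajectory $\psi=\xi-\xi^{t_0}$ on $[t_0+3,\infty)$. Its load torque is zero, its motor velocity is $v=e_r-w^{t_0}$, and its motor torque is

$$u_\psi=\Gamma(\cdot,w^{t_0})-\Gamma(\cdot,e_r).$$

By (3), $v\in\mathrm L^2(t_0+3,\infty)$. Since $\nabla N$ is Lipschitz and $\dot b,\dot w^{t_0}$ are bounded, $\dot u_\psi=r-a\dot v$ with $a\ge0$ and $|r|\le C|v|$. Applying (3) to $\dot\psi$ gives

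$$\tfrac12\tfrac d{dt}\|\dot\psi\|^2\le r\dot v-d_m\dot v^2\le Cv^2 .$$

Hence $\dot\psi$ and $A\psi=\dot\psi-Bu_\psi$ are bounded, and the distributed components of $\psi$ are bounded in $\mathrm H^1(0,L)\subset\mathrm L^\infty(0,L)$. On $[0,t_0+3]$, $\xi$ is continuous in $\operatorname{dom}A$. Thus $q_x$ and $q_t$ are bounded, and (1) bounds $\ddot y$ and $\ddot\theta$. ∎

## IV. LIMITING EXAMPLES

Theorem 1 allows every positive Hölder exponent and every positive load damping. Neither can be replaced by zero.

**Proposition 1.** *Let $\varphi\equiv1$.*

*(a) Let $u_{\rm ext}=0$, and take any plant and controller parameters as above. There is a smooth reference with $y_{\rm ref},\dot y_{\rm ref},\ddot y_{\rm ref}\to0$ for which the closed-loop trajectory from rest is global, has no activation and satisfies $u\to0$, but $\sup_t\|\xi(t)\|=\infty$.*

*(b) Let $d_l=0$. There is a sinusoidal reference such that every solution of (2) with $|e|<1$ on $\mathbb R_{\geq0}$ satisfies $\|\xi(t)\|\to\infty$, whatever the input.*

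*Proof.* (a) We prescribe the load motion and compute the remaining signals from it, following the flatness parametrization of a rod with an end load [13]. The load motion will excite many slowly decaying modes, one at a time.

*Parametrization.* Let $\theta$ be smooth and zero on $(-\infty,\tau]$. With $s=(L-x)/c$, put

$$q(t,x)=\frac{\theta(t+s)+\theta(t-s)}2+\frac1{2Z}\int_{t-s}^{t+s}\big(J_l\ddot\theta+d_l\dot\theta+\kappa\sin\theta\big).$$

This solves (1) from rest, with $u$ defined by the motor equation. Let $K=k_{a,0}+\beta$ and

$$\mathsf Cf=\tfrac12\big(f(\cdot+\tau)+f(\cdot-\tau)\big),\qquad\mathsf Sf=\tfrac12\big(f(\cdot+\tau)-f(\cdot-\tau)\big),$$

$$P_m=J_m\partial_t+d_m+K,\qquad P_l=J_l\partial_t+d_l,$$

$$\mathcal L=(P_m+P_l)\mathsf C+(Z+Z^{-1}P_mP_l)\mathsf S .$$

Evaluation at $x=0$ gives

$$
\begin{aligned}
y&=\mathsf C\theta+Z^{-1}\mathsf SP_l\theta+\frac{\kappa}{2Z}\int_{\cdot-\tau}^{\cdot+\tau}\sin\theta,\\
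F&:=u+Kv_m=\mathcal L\dot\theta+\kappa(\mathsf C+Z^{-1}P_m\mathsf S)\sin\theta .
\end{aligned}\tag{26}
$$

*Modes.* For large $|\lambda|$, $\mathcal L$ annihilates $\exp(\lambda t)$ exactly when

$$\exp(2\lambda\tau)=G(\lambda):=\frac{(P_m(\lambda)-Z)(P_l(\lambda)-Z)}{(P_m(\lambda)+Z)(P_l(\lambda)+Z)} .$$

Near infinity, $\log G(\lambda)=c_1/\lambda+O(|\lambda|^{-2})$ with $c_1$ real. For large $\omega\in(2\pi/\tau)\mathbb N$, the map $\lambda\mapsto i\omega+(2\tau)^{-1}\log G(\lambda)$ is a contraction of the disc $|\lambda-i\omega|\le1$. Its fixed point is a root with

$$\lambda=i\omega+O(\omega^{-1}),\qquad-C\omega^{-2}\le\operatorname{Re}\lambda<0,\qquad\sinh(\lambda\tau)=O(\omega^{-1}).$$

The strict inequality holds because $|G|<1$ on the closed right half-plane. The same computation applies to every constant gain $K\ge0$, which justifies the statement on decay rates in Section I.

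A *packet* of frequency $\omega$ is a function

$$p(t)=\operatorname{Re}\big(\lambda^{-2}a(t)\exp(\lambda(t-t'))\big).$$

The smooth envelope $a$ rises from $0$ to $1$ on $[t',t'+\omega^2]$, falls back to $0$ on a later interval of length $\omega^2$, and is locally constant elsewhere. Both ramps are rescalings of a fixed profile, so the derivatives of $a$ of orders $1$ to $4$ are $O(\omega^{-2})$. Freezing $a$ at the evaluation time and using $\mathcal L\exp(\lambda\,\cdot)=0$, we obtain, for $0\le j\le3$,

$$|p^{(j)}|\le C\omega^{j-2},\qquad|\mathsf Sp^{(j)}|\le C\omega^{j-3},\qquad|\mathcal L\dot p|\le C\omega^{-1},\qquad|\mathcal L\ddot p|\le C .\tag{27}$$

Moreover, $\mathcal L\ddot p=0$ at distance greater than $\tau$ from the two ramps.

*Load motion.* For $n\ge1$, choose $\Omega_n\in(2\pi/\tau)\mathbb N$ with $\Omega_n\ge n+\Omega_0$, where $\Omega_0$ is large. Block $n$ consists of $n$ packets with frequencies $\omega_j=2^{n-j}\Omega_n$, $j=1,\dots,n$. Its $2n$ ramps follow one another with gaps of length $3\tau$: first the rising ramps in the order $j=1,\dots,n$, then the falling ramps. The blocks follow one another with the same gaps, starting at time $3\tau$. On block $n$, let $\theta$ be $n^{-1/4}$ times the sum of its packets, and let $\theta=0$ outside the blocks.

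Within distance $\tau$ of block $n$, (27) gives

$$|\theta|+|\dot\theta|+|\mathsf S\ddot\theta|+|\mathcal L\dot\theta|\le C/\Omega_n,\qquad|\ddot\theta|+|\mathsf S\theta^{(3)}|\le Cn,\qquad|\mathcal L\ddot\theta|\le Cn^{-1/4}.$$

The last bound holds because at most one ramp contributes at any time. Furthermore, $|(\sin\theta)''-\ddot\theta|\le Cn/\Omega_n^2$. Hence (26) yields

$$|y|+|v_m|+|u|\le C/\Omega_n,\qquad|\dot u|\le Cn,\qquad|\dot F|\le Cn^{-1/4}.\tag{28}$$

At distance greater than $\tau$ from all blocks, these signals vanish.

*Reference.* Define $e_r\in(-1/\tau_f,1/\tau_f)$ by

$$u=-k_{a,0}e_r-\frac{\beta e_r}{1-\tau_f^2e_r^2}.$$

Then $|e_r|\le|u|/K$, so $\tau_f|e_r|<r_a$ for all $t$ if $\Omega_0$ is large. By (28),

$$\dot e_r=-\dot u/K+O(u^2|\dot u|)=-\dot u/K+o(1)\qquad(t\to\infty).$$

Let $e$ solve $\dot e=e_r-\alpha\gamma(e)-\delta e$ with $e(0)=0$. It stays in a compact subset of $(-1,1)$, and $e,\dot e\to0$ because $e_r\to0$. For $y_{\rm ref}=y-e$, the constructed solution is a closed-loop trajectory without activations. We have $y_{\rm ref},\dot y_{\rm ref}\to0$ and

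$$\ddot y_{\rm ref}=\dot v_m-\dot e_r+(\alpha\gamma'(e)+\delta)\dot e=\dot F/K+o(1)\to0 .$$

*Growth of the state.* Take an interval $I_n$ of length $\tau$ in the gap after the last rising ramp of block $n$. The time elapsed since packet $j$ started is at most $\sum_{i\ge j}(\omega_i^2+3\tau)\le C\omega_j^2$. Therefore, on $I_n$,

$$\dot v_l=n^{-1/4}\Big(\sum_{j=1}^n\operatorname{Re}\big(a_j\exp(i\omega_jt)\big)+O(\Omega_n^{-1})\Big)$$

with constants $C^{-1}\le|a_j|\le1$. The summands are orthogonal on $I_n$, so $\|\dot v_l\|_{\mathrm L^2(I_n)}\ge C^{-1}n^{1/4}-C$. By Lemma 1(b), $\xi$ is unbounded.

(b) Choose $\omega>0$ with $Z\cos\omega\tau=J_l\omega\sin\omega\tau$, and put

$$a(t)=\int_0^L\rho q(t,x)\sin(\omega x/c)\,dx+J_l\theta(t)\sin\omega\tau .$$

Two integrations by parts give

$$\ddot a+\omega^2a=Z\omega y-\kappa\sin(\omega\tau)\sin\theta,$$

first for classical solutions and then, by approximation, for mild ones. Let $y_{\rm ref}(t)=Y\cos\omega t$ with $Y>2+2\kappa/(Z\omega)$. If $|e|<1$, then

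$$\frac d{dt}\big(\dot a\cos\omega t+\omega a\sin\omega t\big)\ge Z\omega Y\cos^2\omega t-Z\omega-\kappa .$$

The right-hand side has positive mean. Since $|a|+|\dot a|\le C(|y|+\|\xi\|)$ and $y$ is bounded, $\|\xi(t)\|\to\infty$. ∎

## V. CONCLUSION

For the uniform transmission with positive damping at both ends, the supervised position-funnel controller stops adapting after finitely many steps. Under the Hölder assumptions of Theorem 1, it keeps the energy, the motor torque and the load angle bounded for every finite-energy initial state inside its two funnels, and both funnel margins are uniform in time. Under the original hypotheses of [6], the shaft torque and the endpoint accelerations are bounded pointwise as well. The examples show that two bounded derivatives of the reference do not suffice for bounded energy, and that load damping is needed. The constants have not been optimized, and confining the load to an arbitrarily narrow tube is not addressed here.
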